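# Intrinsic Noise Can Replace Differential Diffusion: Macroscopic Turing Patterns in a Class of Reaction-Diffusion Master Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reaction-diffusion master equation when all species hop between voxels at the same rate. The deterministic model then has no Turing instability, and we ask whether intrinsic noise can create one. We first show that the linear noise approximation cannot give a narrow spectral peak at a nonzero frequency in this case. We then analyze the master equation itself for mass-action networks in which each morphogen has two forms that replicate at equal rates under a fluctuating catalyst. For large voxels, and replication much faster than hopping, the noise multiplies the diffusion coefficient of the ratio of the two forms by an explicit factor. This factor can take any value in $[1,\infty)$. In the same regime, we give a five-species network whose rate equations are globally asymptotically stable, but whose stationary distribution carries a pattern exactly when the factor exceeds Turing's diffusive threshold. The pattern has macroscopic amplitude, is asymptotically frozen in time, and can be given an arbitrarily narrow spectrum. This holds in every dimension, uniformly over large domains.

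## 1 Introduction

Turing's mechanism of morphogenesis [1] needs molecules that diffuse at different rates. If the rates are equal, diffusion only moves the eigenvalues of a homogeneous equilibrium to the left. Nearly equal rates require finely tuned kinetics [2], and the ratio needed otherwise is often unphysical [3]. Deterministic ways around this difficulty use an immobile binding partner [4], a perturbation of finite size [5], or cross-diffusion caused by crowding [6].

Intrinsic noise has been proposed as another way. The reaction-diffusion master equation (RDME) [7] can display spatial structure at diffusion ratios below the deterministic threshold [8, 9], and such structure has been reported in bacteria [10, 11]. Hori and Hara [12] explained it through the linear noise approximation (LNA). They identified the power in each spatial mode with the $\mathcal H_2$ norm of a stable feedback system, and traced the peak of the spectrum to a pole that approaches the imaginary axis.

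In these studies the pattern is the response of a stable state to noise. It decays and is regenerated continually [13], and its amplitude is a gain times $\Omega^{-1/2}$, where $\Omega$ is the voxel volume. Non-normality can make the gain large, and amplitudes of order one were obtained in this way at a diffusion ratio of 3.4 [14]. Other spatial states have been attributed to molecular discreteness [15] and to external noise [16]. To our knowledge, it has not been proved that intrinsic noise can create the Turing instability itself when all molecules diffuse independently at one rate.

We prove that it can. In the networks considered here, each morphogen has two forms that replicate at equal rates, and a fluctuating catalyst modulates the replication. We assume that the voxels are large and that replication is much faster than hopping. There are two main results.

- The noise multiplies each diffusion coefficient by an explicit factor $\theta\ge1$ (Theorem 1). As a consequence, every polynomial reaction-diffusion system with inward-pointing kinetics on a box and positive diffusion coefficients is a limit of RDMEs with a single hopping rate, on a fixed lattice and a finite time interval (Corollary 1).
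- For a five-species network whose rate equations are globally stable, the stationary distribution of the RDME has a macroscopic pattern if and only if $\theta$ satisfies Turing's condition (Theorem 2). We bound its amplitude, spectrum and time variation uniformly in the size of the domain.

Several ingredients come from elsewhere. It is familiar in population genetics that variable local population sizes change the effective dispersal of neutral types [17, 18]. Our averaging argument follows Kurtz [19], and the energy in Lemma 3 is of a type known for FitzHugh–Nagumo systems [20]. The selection of stable equilibria by weak noise is classical in finite dimensions [21]. Here it is needed on an infinite lattice, where we derive it from a Lyapunov equation.

Section 2 describes the networks, and Section 3 gives a limitation of the LNA. The main results are in Section 4. Section 5 gives examples and Section 6 concludes. Two technical lemmas are proved in the appendices.

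## 2 Model description of stochastic reaction-diffusion systems

The voxels form the torus $\Lambda=(\mathbb Z/N\mathbb Z)^m$, with $m\ge1$ and $N\ge3$. Each has volume $\Omega\ge1$. Every molecule of every species hops to each adjacent voxel at rate 1. The Laplacian $(Lx)_i:=\sum_{j\sim i}(x_j-x_i)$ has the eigenvalues $-q(\omega)$, where

$$q(\omega):=4\sum_{l=1}^m\sin^2(\omega_l/2),\qquad \omega\in(2\pi/N)\Lambda .$$

The species are a catalyst $\mathcal Y$ and $n$ morphogens, each in two forms $\mathcal M_s^+$ and $\mathcal M_s^-$. Their copy numbers in voxel $i$ are $Y_i$ and $X^\pm_{s,i}$. Omitting the voxel index, we put

$$H_s:=X_s^++X_s^-,\qquad z_s^\pm:=\frac{X_s^\pm}{\Omega},\qquad h_s:=\frac{H_s}{\Omega},\qquad u_s:=\frac{X_s^+-X_s^-}{H_s}\in[-1,1],$$

with $u_s:=0$ if $H_s=0$. We call $h_s$ the *total* and $u_s$ the *composition* of morphogen $s$.

The fast reactions are listed in Table 1. Here $\kappa$ is their speed, $\rho>0$ is the mean copy number of the catalyst, $b_s\ge0$ is its effect on morphogen $s$, and $a_s:=1+b_s\rho$. We write $\nu:=\kappa/\Omega$ and always assume $\nu\le1$.

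**Table 1: Fast reactions in one voxel**

| Reaction | Propensity |
|---|---|
| $\emptyset\to\mathcal Y$ | $\kappa\rho$ |
| $\mathcal Y\to\emptyset$ | $\kappa Y$ |
| $\emptyset\to\mathcal M_s^\pm$ | $\kappa$ |
| $\mathcal M_s^\pm\to2\mathcal M_s^\pm$ | $\kappa X_s^\pm$ |
| $\mathcal Y+\mathcal M_s^\pm\to\mathcal Y+2\mathcal M_s^\pm$ | $\kappa b_sYX_s^\pm$ |
| $2\mathcal M_s^\pm\to\mathcal M_s^\pm$ | $\kappa a_sX_s^\pm(X_s^\pm-1)/\Omega$ |
| $\mathcal M_s^\pm+\mathcal M_s^\mp\to\mathcal M_s^\mp$ | $\kappa a_sX_s^+X_s^-/\Omega$ |

The slow reactions are conversions $\mathcal M_s^\mp\to\mathcal M_s^\pm$ catalyzed by morphogens. They are specified by polynomials $A_s^\pm(z)$ with nonnegative coefficients, with one mass-action reaction for each monomial. The total propensity is $X_s^\mp A_s^\pm(z)$, with powers of copy numbers replaced by falling factorials as usual. We denote the generator of the resulting RDME by $\mathcal L$.

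The deterministic rate equations of this network are

$$\begin{aligned}\dot y&=\kappa(\rho-y)+Ly,\\ \dot z_s^\pm&=\kappa z_s^\pm(1+b_sy-a_sh_s)+\nu\pm(A_s^+z_s^--A_s^-z_s^+)+Lz_s^\pm .\end{aligned}\tag{1}$$

Every nonnegative solution has $y_i\to\rho$. The total obeys $\dot h_s=\kappa h_s(1+b_sy-a_sh_s)+2\nu+Lh_s$. Comparison with scalar logistic equations therefore gives $h_{s,i}\to h_s^*$, the positive root of $a_sh(1-h)+2/\Omega=0$. Note that $h_s^*=1+O(1/\Omega)$. On the invariant set $\{y=\rho,\ h=h^*\}$, the equations (1) become

$$\dot u_s=Lu_s+f_s(u,h^*)-2\nu u_s/h_s^*,\tag{2}$$

where

$$f_s(u,h):=(1-u_s)A_s^+(z)-(1+u_s)A_s^-(z),\qquad z_s^\pm=h_s(1\pm u_s)/2 .$$

For large $\Omega$ and small $\nu$, the deterministic prediction is thus $\dot u=Lu+f(u,\mathbf 1)$, with equal diffusion coefficients.

## 3 A limitation of the linear noise approximation

Consider any network with unit hopping rates, at a homogeneous equilibrium whose reaction Jacobian $K$ is Hurwitz. By [12, Theorem 1 and Remark 2], the LNA power spectrum $\Xi(q)$ at $q=q(\omega)$ solves

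$$(K-qI)\Xi+\Xi(K-qI)^T+Q+2qW=0,\tag{3}$$

where $Q\succeq0$ is the reaction noise matrix and $W$ is the diagonal matrix of equilibrium concentrations.

**Proposition 1.** *The solution of (3) satisfies $\Xi(q')\succeq(q'/q)\,\Xi(q)$ for $0<q'\le q$.*

**Proof.** We have $\Xi(q)/q=\int_0^\infty e^{-2qt}e^{Kt}(Q/q+2W)e^{K^Tt}dt$, and the integrand is nonincreasing in $q$. □

Consider a band $|q-q_0|\le\varepsilon q_0$, with $0<q_0<4m$ and $\varepsilon\le1/2$. By Proposition 1, every mode with $q\in[q_0/4,q_0/2]$ carries at least one sixth of the power of any mode in the band. The share of the power in the band therefore tends to zero as $N\to\infty$ and then $\varepsilon\to0$, uniformly over all networks. No amount of linear amplification gives a sharply selected wavelength when the hopping rates are equal.

## 4 Analysis of noise-induced spatial patterns

### 4.1 Structure of the stochastic system and effective diffusion

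On the time scale $1/\kappa$, and for large $\Omega$, one voxel follows the *fast process*

$$Y\to Y+1\text{ at rate }\rho,\qquad Y\to Y-1\text{ at rate }Y,\qquad \dot h_s=h_s(1+b_sY-a_sh_s)\tag{4}$$

on $\mathbb Z_+\times(0,\infty)^n$.

**Proposition 2.** *The process (4) has a unique stationary law $\pi$, and any finite number of independent copies has the product of $\pi$ as its only stationary law. Under $\pi$, the variables $h_s$ and $1/h_s$ have moments of all orders, and*

$$\mathbb E_\pi h_s=1,\qquad \mathbb E_\pi[(1+b_sY)/h_s]=a_s,\qquad \mathbb E_\pi[1/h_s]=\theta(b_s)=:\theta_s.$$

*Here, with $\beta:=b/(1+b)$,*

$$\theta(b):=(1+b\rho)\int_0^\infty\exp\left\{-t-\rho\beta t-\rho\beta^2\left(1-e^{-(1+b)t}\right)\right\}dt.\tag{5}$$

*Moreover, $\theta(0)=1$, $\theta(b)>1$ for $b>0$, and $\theta$ takes every value in $[1,\infty)$.*

**Proof.** Drop the index $s$. The reciprocal of $h$ satisfies the linear equation $(1/h)^{\textstyle\cdot}=a-(1+bY)/h$. A stationary solution, extended to negative times, is therefore given by

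$$\frac1{h(0)}=a\int_0^\infty\exp\left(-t-b\int_{-t}^0Y(r)\,dr\right)dt.\tag{6}$$

Conversely, (6) defines a stationary solution. The chain $Y$, or any finite family of independent copies of it, has a unique stationary law. This proves the first assertion.

By (6), $1/a\le h(0)\le\exp(1+b\int_{-1}^0Y)$. Since $Y(r)$ is Poisson, all moments are finite. The mean derivatives of $\log h$ and $1/h$ vanish, which gives the first two identities.

A molecule of $\mathcal Y$ has a unit exponential lifetime $\tau$, and $\mathbb E[1-e^{-b\min(\tau,r)}]=\beta(1-e^{-(1+b)r})$. At time $-t$ there is a Poisson number of molecules with mean $\rho$, and new ones arrive at rate $\rho$. The exponential formula for Poisson processes gives

$$-\log\mathbb E\,e^{-b\int_{-t}^0Y}=\rho\beta\left(1-e^{-(1+b)t}\right)+\rho\beta\int_0^t\left(1-e^{-(1+b)r}\right)dr=\rho\beta t+\rho\beta^2\left(1-e^{-(1+b)t}\right).$$

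Together with (6), this proves (5). If $b>0$, then $h$ is not constant, so $\theta>1$ by Jensen's inequality. Finally, $\theta$ is continuous and $\theta(b)\ge(1+b\rho)e^{-\rho}/(1+\rho)$. □

Let $\bar f(u):=\mathbb E_\pi f(u,h)$, and define the vector field

$$F_{s,i}(u):=\theta_s(Lu_s)_i+\bar f_s(u_i).\tag{7}$$

Writing $\partial_{s,i}:=\partial/\partial u_{s,i}$, we also define

$$\mathcal G_\nu:=F\cdot\nabla+\nu\sum_{s,i}\left[a_s(1-u_{s,i}^2)\,\partial_{s,i}^2-2\theta_su_{s,i}\,\partial_{s,i}\right].$$

The next two lemmas show that $\mathcal G_\nu$ governs the compositions. We use $g_{s,i}:=\Omega/(H_{s,i}+1)$ in place of $1/h_{s,i}$, and we call a function *local* if it depends on finitely many voxels.

**Lemma 1.** *For each integer $r\ge1$ there are constants $C$ and $\kappa_r$, independent of $\Omega$ and $N$, such that the following holds for $\kappa\ge\kappa_r$. The RDME does not explode, and its law converges from every initial state to a unique stationary distribution, which is translation invariant. The variables $U_i:=Y_i^{r+1}+\sum_s(h_{s,i}^r+g_{s,i}^r)$ satisfy*

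$$\mathbb E\sum_iU_i(t)\le C\sum_i\big(1+\mathbb EU_i(0)\big)\qquad(t\ge0),$$

*and $\mathbb EU_i\le C$ in the stationary state.*

**Lemma 2.** *Consider a sequence of RDMEs with $\kappa,\Omega\to\infty$, and with $N$ constant or tending to infinity. Suppose that each moment of $Y_i(t)$, $h_{s,i}(t)$ and $g_{s,i}(t)$ is eventually bounded along the sequence, uniformly in $i$ and $t\le T$. Let $\varphi$ be a smooth local function of $u$.*

*(a) If $|Z|\le1$ and $Z$ is determined by the initial state, then, uniformly in $t\le T$,*

$$\mathbb E\left[Z\left(\varphi(u(t))-\varphi(u(0))-\int_0^t\mathcal G_\nu\varphi(u(r))\,dr\right)\right]\to0.$$

*(b) $\mathcal L\varphi$ is bounded in mean square, and the martingale $\varphi(u(t))-\varphi(u(0))-\int_0^t\mathcal L\varphi\,dr$ has variance $O(\nu)$ on $[0,T]$.*

*(c) If the processes are stationary, the law of $(Y_i,h_i)$ converges to $\pi$.*

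The proofs are in Appendices A and B. They lead to the first main result.

**Theorem 1.** *Consider the RDME on a fixed torus. Let $\kappa\to\infty$ and $\kappa/\Omega\to0$. Suppose that the initial states are deterministic, that $Y(0)$ is bounded, and that $z(0)$ converges to a limit with positive totals. Then $u$ converges in probability, uniformly on bounded time intervals, to the solution of*

$$\dot{\bar u}_s=\theta_sL\bar u_s+\bar f_s(\bar u),\qquad \bar u(0)=\lim u(0).\tag{8}$$

**Proof.** Lemma 1 supplies the moment bounds required in Lemma 2. By Lemma 2(b), the functions $t\mapsto\mathbb E\varphi(u(t))$ are uniformly Lipschitz. Along a subsequence, the law of $u(t)$ thus converges for every $t$ to some $\mu_t$. By Lemma 2(a),

$$\frac d{dt}\int\varphi\,d\mu_t=\int F\cdot\nabla\varphi\,d\mu_t$$

for every polynomial $\varphi$. The field $F$ is Lipschitz on the cube of compositions and leaves it invariant. Hence

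$$\frac d{dt}\int|u-\bar u(t)|^2d\mu_t=2\int(u-\bar u)\cdot(F(u)-F(\bar u))\,d\mu_t\le C\int|u-\bar u(t)|^2d\mu_t,$$

and $\mu_t$ is the point mass at $\bar u(t)$. By Lemma 2(b) and Doob's inequality, $u$ is the sum of a uniformly vanishing martingale and a $\frac12$-Hölder process whose Hölder constant is bounded in mean square. The convergence is therefore uniform. □

**Remark 1.** The mechanism has a simple form in the multi-agent language of [12]. Hopping makes the compositions follow the consensus protocol

$$\dot u_{s,i}=\sum_{j\sim i}\frac{h_{s,j}}{h_{s,i}}\,(u_{s,j}-u_{s,i}).$$

Without noise, all the gains tend to 1. With noise, adjacent totals fluctuate independently, and the mean gain is $\mathbb E_\pi h_s\cdot\mathbb E_\pi[1/h_s]=\theta_s$. The noise thus changes the loop gain and moves the poles. In the LNA it enters only as a disturbance input, which cannot move them. □

The mechanism applies to very general kinetics. In the following statement, the condition $d_s\ge1$ is a choice of time unit.

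**Corollary 1.** *Let $d_1,\dots,d_n\ge1$. Let $G$ be a polynomial vector field on $[-1,1]^n$ with $\pm G_s<0$ on the face $u_s=\pm1$. There are a network of the above class and a constant $M>0$ such that (8) is*

$$\dot u_s=d_sLu_s+G_s(u),$$

*while the deterministic prediction is $\dot u_s=Lu_s+G_s(u)/M$. The conversions may be of high order.*

**Proof.** Choose $b_s$ with $\theta(b_s)=d_s$. For large $C$, the polynomials $P_s^\pm:=\frac12[C(1\pm u_s)\pm G_s]$ are positive on the cube, and $(1-u_s)P_s^+-(1+u_s)P_s^-=G_s$. A positive polynomial on a cube has positive coefficients in the Bernstein basis of every sufficiently high degree $r$. Thus $P_s^\pm$ is a polynomial in the variables $(1\pm u_{s'})/2$ that has nonnegative coefficients and is homogeneous of degree $r$ in each pair.

Define $A_s^\pm$ by replacing these variables with $z_{s'}^\pm$ and dividing by $M:=\mathbb E_\pi\prod_sh_s^r$. Then $f(u,h)=G(u)\prod_sh_s^r/M$. Hence $\bar f=G$ and $f(\cdot,\mathbf 1)=G/M$. □

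### 4.2 Spatial power spectrum of the stationary distribution

Theorem 1 concerns finite times and a fixed domain. It does not show that a pattern forms spontaneously, or that it survives in the steady state of a large domain. We now prove both for a specific network.

Take $n=2$, $b_1=0$ and $b_2=b\ge0$, and write $\theta=\theta(b)$. The conversions are those of Table 2, so that $A_1^\pm=2k_1(z_1^\pm)^2+k_2z_2^\mp$ and $A_2^\pm=k_3z_1^\pm$.

**Table 2: Slow reactions of the five-species network**

| Reaction | Propensity |
|---|---|
| $\mathcal M_1^\mp+2\mathcal M_1^\pm\to3\mathcal M_1^\pm$ | $2k_1X_1^\mp X_1^\pm(X_1^\pm-1)/\Omega^2$ |
| $\mathcal M_1^\mp+\mathcal M_2^\mp\to\mathcal M_1^\pm+\mathcal M_2^\mp$ | $k_2X_1^\mp X_2^\mp/\Omega$ |
| $\mathcal M_2^\mp+\mathcal M_1^\pm\to\mathcal M_2^\pm+\mathcal M_1^\pm$ | $k_3X_2^\mp X_1^\pm/\Omega$ |

Writing $u=(v,w)$, we find

$$f_1=k_1h_1^2(v-v^3)-k_2h_2(v+w),\qquad f_2=k_3h_1(v-w).$$

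Under $\pi$ we have $h_1=1$ and $\mathbb E_\pi h_2=1$. Hence $\bar f=f(\cdot,\mathbf 1)$: the noise leaves the kinetics unchanged. The field (7) is

$$F_1=Lv+k_1(v-v^3)-k_2(v+w),\qquad F_2=\theta Lw+k_3(v-w).\tag{9}$$

Define

$$\sigma(q):=k_1-k_2-q-\frac{k_2k_3}{k_3+\theta q},\qquad \sigma_*:=\max_{0\le q\le4m}\sigma(q).$$

The linearization of (9) at the origin has determinant $-(k_3+\theta q)\sigma(q)$ in mode $q$. Thus $\sigma_*>0$ is Turing's condition for the diffusion ratio $\theta$.

We observe the normalized concentration $x_j:=2X^+_{1,j}/\Omega-1$ in the stationary state of the RDME. Its exact power spectrum and total power are

$$S(\omega):=\mathbb E\Big|N^{-m}\sum_jx_je^{-\mathrm i\omega\cdot j}\Big|^2,\qquad P:=\sum_\omega S(\omega)=\mathbb E x_j^2 .$$

**Theorem 2.** *Consider the network of Tables 1 and 2 in any dimension $m$. Suppose that $0<k_1<2k_2$ and $k_2<k_3$. For any $\delta,T>0$ there is $\nu_0>0$, and for each $\nu\in(0,\nu_0)$ there is $N_0$, such that the following hold whenever $\Omega\ge N_0$, $N\ge N_0$ and $\kappa=\nu\Omega$.*

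*(i) The rate equations (1) have a homogeneous equilibrium that is exponentially stable and attracts every nonnegative solution.*

*(ii) If $\sigma_*\le0$, then $P\le\delta$.*

*(iii) If $\sigma_*>0$, the stationary process satisfies, for every voxel $j$,*

$$\frac{\sigma_*}{3k_1}-\delta\le P\le\frac{\sigma_*}{k_1}+\delta,\tag{10}$$

$$\sum_\omega\sigma(q(\omega))\,S(\omega)\ge\frac{\sigma_*}4P,\tag{11}$$

$$\Pr\left[\max_{i\in j+B}x_i^2>\frac{\sigma_*}{7k_1}\right]\ge1-\delta,\tag{12}$$

$$\mathbb E\big(x_j(t)-x_j(0)\big)^2\le\delta\qquad(0\le t\le T).\tag{13}$$

*Here $B\subset\mathbb Z^m$ is a finite set that depends only on $\sigma$ and $m$.*

By (10), the amplitude does not vanish as $\Omega\to\infty$. By (11), at least a quarter of the power lies in the Turing band $\{\sigma>0\}$, which excludes $q=0$. By (12), the pattern is present with high probability in any given window of a fixed size. By (13), it is nearly frozen. Lemma 1 shows that this state is reached from every initial condition, including homogeneous ones. Since $N$ has no upper bound, one choice of all the parameters works on all large tori.

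The proof needs two more lemmas. The first concerns the more general system

$$\dot v=F_1:=Lv+\alpha v-\lambda v^3-kw,\qquad \dot w=F_2:=\theta Lw+lv-\gamma w,\tag{14}$$

where $k,l,\gamma,\theta>0$, $\lambda\ge0$, and $\alpha$ is a bounded function of the voxel. Define the energy density

$$e:=-\frac12vF_1+\frac k{2l}wF_2-\frac\lambda4v^4+\frac\gamma{l^2}F_2^2.\tag{15}$$

Let $\langle\cdot\rangle$ denote the sum over voxels, on a torus or for square-summable fields on $\mathbb Z^m$. When $\alpha$ is constant, it may instead denote the expectation at one voxel under a translation invariant law on uniformly bounded fields.

**Lemma 3.** *Suppose that $kl<\gamma^2$. There is $c>0$ such that the derivative of $e$ along (14) satisfies $\langle\dot e\rangle\le-c\langle F_1^2+F_2^2\rangle$.*

**Proof.** For each meaning of $\langle\cdot\rangle$, the operator $L$ is symmetric and nonpositive. The first three terms of (15) add up to

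$$-\tfrac12vLv-\tfrac\alpha2v^2+\tfrac\lambda4v^4+kvw+\tfrac k{2l}(\theta wLw-\gamma w^2).$$

They contribute $\langle-F_1^2+(k/l)F_2^2\rangle$. The last term contributes $(2\gamma/l^2)\langle F_2(\theta LF_2+lF_1-\gamma F_2)\rangle$. Hence

$$\langle\dot e\rangle\le-\left\langle\left(F_1-\frac\gamma lF_2\right)^2\right\rangle-\frac{\gamma^2-kl}{l^2}\langle F_2^2\rangle .\qquad\square$$

The next lemma shows that weak noise selects stable equilibria of (9) on the infinite lattice. It does not assume that the equilibria are isolated or hyperbolic. We give $[-1,1]^{\{1,2\}\times\mathbb Z^m}$ the product topology, which makes it compact.

**Lemma 4.** *Consider (9) with $k_2<k_3$. Let $\mu_\nu$ be translation invariant probability measures on $[-1,1]^{\{1,2\}\times\mathbb Z^m}$ such that $\int\mathcal G_\nu\varphi\,d\mu_\nu=0$ for all smooth local $\varphi$. Then*

$$\int(F_{1,0}^2+F_{2,0}^2)\,d\mu_\nu\le C\nu,\tag{16}$$

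*with $C$ independent of $\nu$ and $\mu_\nu$. Under any weak limit $\mu$ of $\mu_\nu$ as $\nu\to0$, almost every configuration satisfies $F(u)=0$ and*

$$\zeta^T\sigma(-L)\zeta\le3k_1\sum_iv_i^2\zeta_i^2\qquad\text{for all }\zeta\in\ell^2(\mathbb Z^m).\tag{17}$$

**Proof.** *Step 1: equilibria.* The field (9) has the form (14), with $kl=k_2k_3<k_3^2=\gamma^2$. Take $\varphi=e_0$. Since $\mathcal G_\nu e_0=\dot e_0+O(\nu)$, Lemma 3 gives (16). Hence $F(u)=0$ almost surely under $\mu$.

The zeros of $F$ stay away from the boundary of the cube. Indeed, if $v_i=1$, then $F_{1,i}=0$ forces $w_i=-1$, and then $F_{2,i}>0$. If $w_i=1$, then $F_{2,i}=0$ forces $v_i=1$. The value $-1$ is excluded by symmetry. The set of zeros is compact and translation invariant, so on this set

$$R(u):=\operatorname{diag}\big(a_s(1-u_{s,i}^2)\big)\succeq r_0I\qquad\text{for some }r_0>0.$$

*Step 2: a Lyapunov equation.* Let $J(u)$ be the Jacobian of $F$. It has bounded entries and couples only equal or adjacent voxels. Put $\xi:=F(u)/\sqrt\nu$. By (16), the coordinates of $\xi$ have uniformly bounded second moments. Along a subsequence, the law of $(u,\xi)$ under $\mu_\nu$ thus converges to a law $\hat\mu$. It has first marginal $\mu$ and satisfies the same moment bound.

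Let $\chi(u)$ be smooth and local. Let $\Psi$ be a smooth compactly supported function of finitely many coordinates of $\xi$. The chain rule gives

$$\mathcal G_\nu[\chi\Psi]=\chi\left[(J\xi)\cdot\nabla\Psi+\operatorname{tr}(JRJ^T\nabla^2\Psi)\right]+\sqrt\nu\,\Psi\,\xi\cdot\nabla\chi+O(\sqrt\nu).$$

The right side grows at most linearly in $\xi$, so it is uniformly integrable. Therefore

$$\int\chi\left[(J\xi)\cdot\nabla\Psi+\operatorname{tr}(JRJ^T\nabla^2\Psi)\right]d\hat\mu=0.$$

This extends to $\Psi=\xi_p\xi_{p'}$, where $p$ and $p'$ are any two coordinates. To see this, cut off at a radius tending to infinity and use dominated convergence. Since $\chi$ is arbitrary, the conditional second moment $\Sigma(u):=\mathbb E_{\hat\mu}[\xi\xi^T\mid u]$ satisfies, entrywise and almost surely,

$$J\Sigma+\Sigma J^T+2JRJ^T=0,\qquad \Sigma\succeq0.\tag{18}$$

The diagonal entries of $\Sigma$ have bounded expectations, so their sum with weights $(1+|i|)^{-m-1}$ is almost surely finite. Thus the entries of $\Sigma$ grow at most polynomially. Fix a configuration $u$ with all these properties.

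*Step 3: the linearized flow.* Let $\phi_0$ have finite support, and put $\phi(t):=e^{tJ^T}\phi_0$. The matrix $J^T$ is bounded on every polynomially weighted $\ell^1$ space. Hence $\phi^T\Sigma\phi$ is finite, nonnegative and differentiable. By (18),

$$\frac d{dt}\phi^T\Sigma\phi=-2\dot\phi^TR\dot\phi\le-2r_0\|\dot\phi\|^2,$$

where $\|\cdot\|$ is the $\ell^2$ norm. It follows that

$$\int_0^\infty\|\dot\phi\|^2dt<\infty.\tag{19}$$

The matrix

$$J=\begin{bmatrix}L+k_1-k_2-3k_1v^2&-k_2\\k_3&\theta L-k_3\end{bmatrix}$$

is conjugate to $J^T$ by $\operatorname{diag}(1,-k_2/k_3)$. So (19) also holds for $\phi(t):=e^{tJ}\phi_0$, which we consider from now on.

*Step 4: positivity of the energy.* The equation $\dot\phi=J\phi$ has the form (14), with $\lambda=0$ and $\alpha=k_1-k_2-3k_1v^2$. Its total energy $E(\phi):=\sum_ie_i$ is a bounded quadratic form on $\ell^2$. It is nonincreasing in time by Lemma 3, and (15) gives $|E(\phi)|\le C\|\phi\|\,\|J\phi\|$.

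By (19), we have $\|\phi(t)\|\le\|\phi_0\|+C\sqrt t$ and $\liminf_{t\to\infty}t\|\dot\phi(t)\|^2=0$. Hence $E(\phi(t))\to0$ along a sequence of times, and so $E(\phi_0)\ge0$. By density, $E\ge0$ on $\ell^2$.

Finally, take $\phi=(\zeta,\,k_3(k_3-\theta L)^{-1}\zeta)$. The second component of $J\phi$ vanishes, so $E(\phi)=-\frac12\zeta^T(\sigma(-L)-3k_1v^2)\zeta$. This proves (17). □

**Proof of Theorem 2.** *The rate equations.* The reduced system (2) has the form (14), with diffusion coefficient 1 in place of $\theta$. Its coefficients $(\alpha,\lambda,k,l,\gamma)$ do not depend on $N$, and they tend to $(k_1-k_2,k_1,k_2,k_3,k_3)$ as $\nu\to0$ and $\Omega\to\infty$. For small $\nu$ and large $\Omega$ we therefore have

$$\alpha\gamma<kl<\gamma^2.$$

The function $\sigma_0(q):=\alpha-q-kl/(\gamma+q)$ is then negative at $q=0$ and decreasing for $q\ge0$. An equilibrium satisfies $v^T\sigma_0(-L)v=\lambda\sum_iv_i^4$, so the origin is the only one. By Lemma 3 and LaSalle's principle, it attracts every solution of (2) in the cube. Its reaction Jacobian has trace $\alpha-\gamma<0$ and determinant $kl-\alpha\gamma>0$, so it is exponentially stable. The origin is thus the only nonempty compact invariant subset of the cube.

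Every nonnegative solution of (1) is bounded, and its limit set is a compact invariant subset of $\{y=\rho,\ h=h^*\}$. Hence it converges to the equilibrium. In the coordinates $(y,h,z^+-z^-)$, the Jacobian of (1) is block triangular. Its diagonal blocks are $L-\kappa$, the matrices $L+\kappa a_s(1-2h_s^*)$, and a conjugate of the linearization of (2). All are Hurwitz, which proves (i).

*Limits of the stationary distribution.* Extend configurations periodically to $\mathbb Z^m$. Fix $\nu$ and let $\Omega,N\to\infty$ in any manner. By Lemmas 1 and 2(a), every limit point $\mu_\nu$ of the stationary law of $u$ satisfies the hypothesis of Lemma 4.

We have $x_j-v_j=(h_{1,j}-1)(1+v_j)$, and $h_1=1$ under $\pi$. Lemmas 1 and 2(c) thus give $\mathbb E(x_j-v_j)^2\to0$. The left side of (11) equals $\mathbb E[x_0(\sigma(-L)x)_0]$, and $\sigma(-L)$ is a convolution on $\mathbb Z^m$ with a summable kernel. After replacing $x$ with $v$, both $P$ and this quantity are expectations of continuous functions of $u$.

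Now let $\mu$ be any limit of such measures $\mu_\nu$ as $\nu\to0$, and put $P_\mu:=\int v_0^2\,d\mu$. Eliminating $w$ from $F(u)=0$ gives $\sigma(-L)v=k_1v^3$. By Jensen's inequality and the spectral representation of the stationary field $v$,

$$k_1P_\mu^2\le k_1\int v_0^4\,d\mu=\int v_0\,(\sigma(-L)v)_0\,d\mu\le\sigma_*P_\mu.\tag{20}$$

If $\sigma_*\le0$, this gives $P_\mu=0$.

Suppose $\sigma_*>0$. Then (20) gives $P_\mu\le\sigma_*/k_1$. Integrating (17) gives $\zeta^T\sigma(-L)\zeta\le3k_1P_\mu\|\zeta\|^2$ for all $\zeta$. The spectrum of $-L$ on $\ell^2(\mathbb Z^m)$ is $[0,4m]$, so $P_\mu\ge\sigma_*/(3k_1)$. Using (20) again,

$$\int v_0\,(\sigma(-L)v)_0\,d\mu-\frac{\sigma_*}4P_\mu\ge\frac{\sigma_*}{12}P_\mu\ge\frac{\sigma_*^2}{36k_1}>0.$$

Choose $\zeta\ne0$ with finite support $B$ such that $\zeta^T\sigma(-L)\zeta\ge\frac12\sigma_*\|\zeta\|^2$. By (17), $\max_{i\in B}v_i^2\ge\sigma_*/(6k_1)$ almost surely.

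Suppose that (ii), or one of (10)–(12), failed for arbitrarily small $\nu$, each time along a sequence $\Omega,N\to\infty$. Taking the two limits along subsequences would give a measure $\mu$ that contradicts one of the bounds just proved. For (12), this uses the portmanteau theorem on the closed complementary event. Hence (ii) and (10)–(12) hold.

*Time variation.* By stationarity,

$$\mathbb E\big(v_0(t)-v_0(0)\big)^2=-2\,\mathbb E\big[v_0(0)\big(v_0(t)-v_0(0)\big)\big].$$

Apply Lemma 2(a) with $Z=v_0(0)$ and $\varphi=v_0$. As $\Omega,N\to\infty$, the upper limit of the supremum of this quantity over $t\le T$ is at most $2T\sup_{\mu_\nu}\int|\mathcal G_\nu v_0|\,d\mu_\nu$. By (16), this is at most $CT\sqrt\nu$. Hence (13) holds for small $\nu$. □

**Remark 2.** The condition $\kappa\gg1$ says that the totals change many times while a molecule stays in one voxel. The theorems therefore describe well-mixed physical compartments with slow exchange, such as cells, droplets or habitat patches. They do not describe a fine discretization of a homogeneous medium. There is no conflict with the classical law of large numbers [22], which fixes the macroscopic rate constants and scales every copy number with $\Omega$. □

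## 5 Examples

### 5.1 A prescribed wavelength and an arbitrarily narrow peak

For $\rho=1$, the substitution $r=e^{-(1+b)t}$ turns (5) into

$$\theta(b)=\int_0^1\left(\frac{e^{r-1}}r\right)^{\beta^2}dr.$$

Since $e^{r-1}>r$ for $r<1$, this is strictly increasing in $b$. The value $\theta=8$ is attained at $b\approx37.5$.

Take $\theta=8$, any $q_0\in(0,4m)$ and any $\eta\in(0,1)$, and set

$$(k_1,k_2,k_3)=q_0\,(7+\eta,\ 4,\ 8).$$

The hypotheses of Theorem 2 hold, and

$$\sigma(q)=\eta q_0-\frac{(q-q_0)^2}{q+q_0},\qquad \sigma_*=\eta q_0.$$

For $\eta=0.9$ and small $\delta$, the bounds (10) place the root mean square modulation of $\mathcal M_1^+$ between 19% and 34%. The rate equations predict no modulation.

Small values of $\eta$ give a sharp wavelength.

**Corollary 2.** *Let $q_0\in(0,4m)$ and $\varepsilon\in(0,1)$. There are rate constants for the five-species network with the following property. In the regime of Theorem 2, the rate equations are globally asymptotically stable, and the band $|q(\omega)-q_0|\le\varepsilon q_0$ carries at least the fraction $1-\varepsilon$ of the stationary power.*

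**Proof.** Use the constants above with $\eta=\varepsilon^3/3$. By (11),

$$\sum_\omega\frac{(q(\omega)-q_0)^2}{q_0(q(\omega)+q_0)}\,S(\omega)\le\eta P.$$

Outside the band, the weight is at least $\varepsilon^2/(2+\varepsilon)\ge\varepsilon^2/3$. The power there is thus at most $\varepsilon P$. □

For small $\varepsilon$, Section 3 shows that the LNA of every network with equal hopping rates puts almost none of the power in this band. The exact master equation puts almost all of it there.

### 5.2 Weak fluctuations of an abundant catalyst

The catalyst need not be rare, and its effect need not be strong, if the kinetics are chosen accordingly.

**Corollary 3.** *For every $\rho>0$ and every $b>0$, there is a nonempty open set of constants $(k_1,k_2,k_3)$ for which Theorem 2 applies with $\sigma_*>0$.*

**Proof.** Proposition 2 gives $\theta>1$, so we can choose $k_2<k_3<\theta k_2$. Then $\sigma'(0)=\theta k_2/k_3-1>0$. The difference $\sigma(q)-\sigma(0)$ does not depend on $k_1$, and $\sigma(0)=k_1-2k_2$. Hence $\sigma_*>0$ when $k_1$ is slightly below $2k_2$. All these inequalities are strict. □

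With the same $(k_1,k_2,k_3)$ and $b=0$, we have $\theta=1$ and $\sigma_*<0$. Theorem 2(ii) then shows that the pattern disappears.

## 6 Conclusion

We have shown that intrinsic noise can supply the differential diffusion that Turing's mechanism requires. For neutrally replicating morphogens in large, slowly exchanging compartments, the effective diffusion coefficient is the hopping rate times the ratio of the arithmetic mean to the harmonic mean of the fluctuating total. For the five-species network, Turing's diffusive threshold becomes an exact threshold on this ratio. Above it, the stationary distribution carries a macroscopic, nearly frozen pattern, although every solution of the rate equations becomes homogeneous.

The proofs use compactness and give no numerical values for $\nu_0$ and $N_0$. They do not establish long-range order on the infinite lattice at fixed parameters. Whether the same conclusions hold when hopping is faster than all reactions also remains open.

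## Appendix A: Proof of Lemma 1

Conversions do not change $(Y,H)$. On functions of these variables, write $\mathcal L=\kappa\mathcal L_0+\mathcal D$, where $\kappa\mathcal L_0$ accounts for Table 1 and $\mathcal D$ for hopping. Fix a voxel and a morphogen, and drop their indices.

First, $\mathcal L_0Y^{r+1}\le C-Y^{r+1}$. Under $\mathcal L_0$, the total $H$ increases at rate $(1+bY)H+2$ and decreases at rate $aH(H-1)/\Omega$. By Young's inequality,

$$\mathcal L_0h^r\le C(1+Y)(1+h)^r-(h-1)_+^{r+1}\le C(1+Y^{r+1})-h^r.$$

An increase of $H$ occurs at rate at least $H+2$, and it lowers $g^r$ by at least $g^r/(H+2)$. A decrease raises $g^r$ by at most $2^rg^r/H$. Hence

$$\mathcal L_0g^r\le-g^r+Cg^{r-1}\le C-g^r/2.$$

Let $V_i:=C'Y_i^{r+1}+\sum_s(h_{s,i}^r+g_{s,i}^r)$. For large $C'$, these bounds give $\mathcal L_0V_i\le C-V_i/2$.

Incoming hops contribute at most $C\sum_{j\sim i}Y_j(1+Y_i)^r$ to $\mathcal DY_i^{r+1}$, and at most $C\sum_{j\sim i}h_j(1+h_i)^{r-1}$ to $\mathcal Dh_i^r$. Outgoing hops contribute at most $Cg_i^r$ to $\mathcal Dg_i^r$. All other contributions are nonpositive. Thus $\mathcal DV_i\le C(1+V_i+\sum_{j\sim i}V_j)$. For large $\kappa$, the sum $V:=\sum_iV_i$ satisfies

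$$\mathcal LV\le\kappa\,(C|\Lambda|-V/4).\tag{21}$$

The sublevel sets of $V$ are finite. By the Foster–Lyapunov criteria [23], (21) implies nonexplosion, the stated moment bounds, and positive recurrence on each closed communicating class.

The states in which every morphogen has at least one molecule on the torus form a closed set, and immigration ensures that the chain enters it. These states communicate. Indeed, any desired molecule can immigrate, any molecule of $\mathcal Y$ can decay, and any unwanted morphogen molecule can hop to a desired one and be removed by it. The stationary distribution is therefore unique and attracts every initial state. Uniqueness implies translation invariance. □

## Appendix B: Proof of Lemma 2

Let $\Gamma$ denote any polynomial in the variables $Y_j,h_{s,j},g_{s,j}$ of the voxels on which a test function depends and of their neighbors. Its coefficients do not depend on $\kappa$, $\Omega$ or $N$. By hypothesis, each moment of $\Gamma$ is eventually bounded. We may assume $\kappa\ge1$.

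*Step 1: expansion of the generator.* Fix a morphogen and a voxel. Adding a molecule of sign $\pm$ changes $u$ by $(\pm1-u)/(H+1)$. Removing one changes $u$ by $-(\pm1-u)/(H-1)$ if $H\ge2$. Every jump of $u$ has size at most $6g/\Omega$, and $\mathbf 1_{\{H\le1\}}\le2g/\Omega$. The transitions contribute as follows.

- In a replication or a death, the molecule has sign $\pm$ with probability $(1\pm u)/2$. The drift of $u$ is therefore zero. The rate of the second moment is
$$\kappa(1-u^2)\left[\frac{(1+bY)H}{(H+1)^2}+\frac{aH\mathbf 1_{\{H\ge2\}}}{\Omega(H-1)}\right]=\nu(1-u^2)\big[(1+bY)g+a\big]+O(\Gamma/\Omega).$$
- Immigration gives the drift $-2\nu gu$.
- Hops from $j$ to $i$ give $u_i$ the drift $g_ih_j(u_j-u_i)$. Outgoing hops give zero drift unless $H=1$, so their drift is $O(\Gamma/\Omega)$.
- Conversions give the drift $f_s(u,h)+O(\Gamma/\Omega)$. The error covers the falling factorials and the case $H=0$.

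The last three kinds of transition have total rate $O(\Omega\Gamma)$, so their second-order Taylor terms are $O(\Gamma/\Omega)$. Replication and death have rate $O(\kappa\Omega\Gamma)$, so their third-order terms are $O(\nu\Gamma/\Omega)$. Therefore

$$\begin{aligned}\mathcal L\varphi={}&\sum_{s,i}\Big[g_{s,i}\sum_{j\sim i}h_{s,j}(u_{s,j}-u_{s,i})+f_s(u_i,h_i)-2\nu g_{s,i}u_{s,i}\Big]\partial_{s,i}\varphi\\&+\frac\nu2\sum_{s,i}(1-u_{s,i}^2)\big[(1+b_sY_i)g_{s,i}+a_s\big]\partial_{s,i}^2\varphi+O(\Gamma/\Omega).\end{aligned}\tag{22}$$

In particular, $\mathcal L\varphi=O(\Gamma)$. The same bounds on rates and jumps show that the predictable quadratic variation of $\varphi(u)$ grows at rate $O(\nu\Gamma)$. This proves (b). The moment bounds also justify Dynkin's formula for the bounded test functions used below.

*Step 2: the fast variables equilibrate.* It suffices to prove (a) for $0\le Z\le1$, along an arbitrary sequence of times $t\le T$. Define finite measures by

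$$\mathfrak m(\Phi):=\mathbb E\left[Z\int_0^t\Phi\big(u(r),Y(r),h(r),g(r)\big)\,dr\right].$$

Every subsequence has a further subsequence along which $\nu$ converges and $\mathfrak m$ converges weakly to some $\mathfrak m_\infty$. By the moment bounds, the integrals of continuous local functions of polynomial growth converge as well. Since $g(h+1/\Omega)=1$, the limit is carried by $\{h>0,\ g=1/h\}$.

Let $\Lambda'$ be a finite set of voxels. Let $\mathcal A$ be the generator of independent copies of (4) in these voxels, acting on smooth compactly supported functions $\psi(Y,h)$ on $(\mathbb Z_+\times(0,\infty)^n)^{\Lambda'}$. Since $\kappa\le\Omega$, Taylor expansion gives $\mathcal L\psi=\kappa\mathcal A\psi+O(\Gamma)$.

Let $\chi(u)\ge0$ be smooth and local. The transitions that change both $\chi$ and $\psi$ have rate $O(\kappa\Omega\Gamma)$, and they change each by $O(\Gamma/\Omega)$. Hence

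$$\mathcal L(\chi\psi)=\kappa\,\chi\,\mathcal A\psi+O(\Gamma).$$

Dynkin's formula gives $|\mathfrak m(\mathcal L(\chi\psi))|\le2\sup|\chi\psi|$. Dividing by $\kappa$ and passing to the limit, we obtain $\mathfrak m_\infty(\chi\,\mathcal A\psi)=0$.

We now use Echeverría's theorem [24, Theorem 4.9.17]. It concerns an operator on the continuous functions vanishing at infinity on a locally compact separable space. If the operator satisfies the positive maximum principle and its domain is a dense algebra, then every probability measure that annihilates its range is the marginal of a stationary solution of its martingale problem.

The operator $\mathcal A$ meets these conditions, and the solutions of its martingale problem are the independent copies of the nonexplosive process (4). By Proposition 2, the $(Y,h)$-marginal of $\chi\,\mathfrak m_\infty$ on $\Lambda'$ is therefore a multiple of $\pi^{\otimes\Lambda'}$. Since $\chi$ and $\Lambda'$ are arbitrary, $\mathfrak m_\infty$ is the product of its $u$-marginal and one copy of $\pi$ for each voxel. Taking $Z=1$ and $t=T$ proves (c).

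*Step 3: averaging.* Integrate (22) against this product measure. By Proposition 2, the coefficients $g_{s,i}h_{s,j}$ for $j\ne i$ and $g_{s,i}$ both average to $\theta_s$. The coefficient $(1+b_sY_i)g_{s,i}$ averages to $a_s$, and $f$ averages to $\bar f$. Hence $\mathfrak m(\mathcal L\varphi-\mathcal G_\nu\varphi)\to0$. Dynkin's formula for $\varphi$ now gives (a). □

## References

[1] A. M. Turing, "The chemical basis of morphogenesis," *Phil. Trans. R. Soc. B*, vol. 237, pp. 37–72, 1952.

[2] J. E. Pearson and W. Horsthemke, "Turing instabilities with nearly equal diffusion coefficients," *J. Chem. Phys.*, vol. 90, p. 1588, 1989.

[3] P. A. Haas and R. E. Goldstein, "Turing's diffusive threshold in random reaction-diffusion systems," *Phys. Rev. Lett.*, vol. 126, 238101, 2021.

[4] I. Lengyel and I. R. Epstein, "A chemical approach to designing Turing patterns in reaction-diffusion systems," *Proc. Natl. Acad. Sci. USA*, vol. 89, p. 3977, 1992.

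[5] J. A. Vastano, J. E. Pearson, W. Horsthemke, and H. L. Swinney, "Chemical pattern formation with equal diffusion coefficients," *Phys. Lett. A*, vol. 124, p. 320, 1987.

[6] D. Fanelli, C. Cianci, and F. Di Patti, "Turing instabilities in reaction-diffusion systems with cross diffusion," *Eur. Phys. J. B*, vol. 86, 142, 2013.

[7] C. W. Gardiner, K. J. McNeil, D. F. Walls, and I. S. Matheson, "Correlations in stochastic theories of chemical reactions," *J. Stat. Phys.*, vol. 14, pp. 307–331, 1976.

[8] T. Biancalani, D. Fanelli, and F. Di Patti, "Stochastic Turing patterns in the Brusselator model," *Phys. Rev. E*, vol. 81, 046215, 2010.

[9] T. Butler and N. Goldenfeld, "Fluctuation-driven Turing patterns," *Phys. Rev. E*, vol. 84, 011112, 2011.

[10] D. Karig, K. M. Martini, T. Lu, N. A. DeLateur, N. Goldenfeld, and R. Weiss, "Stochastic Turing patterns in a synthetic bacterial population," *Proc. Natl. Acad. Sci. USA*, vol. 115, p. 6572, 2018.

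[11] F. Di Patti, L. Lavacchi, R. Arbel-Goren, L. Schein-Lubomirsky, D. Fanelli, and J. Stavans, "Robust stochastic Turing patterns in the development of a one-dimensional cyanobacterial organism," *PLoS Biol.*, vol. 16, e2004877, 2018.

[12] Y. Hori and S. Hara, "Noise-induced spatial pattern formation in stochastic reaction-diffusion systems," in *Proc. IEEE Conference on Decision and Control*, pp. 1053–1058, 2012. arXiv:1301.0170.

[13] A. J. McKane, T. Biancalani, and T. Rogers, "Stochastic pattern formation and spontaneous polarisation: the linear noise approximation and beyond," *Bull. Math. Biol.*, vol. 76, p. 895, 2014.

[14] T. Biancalani, F. Jafarpour, and N. Goldenfeld, "Giant amplification of noise in fluctuation-induced pattern formation," *Phys. Rev. Lett.*, vol. 118, 018101, 2017.

[15] Y. Togashi and K. Kaneko, "Molecular discreteness in reaction-diffusion systems yields steady states not seen in the continuum limit," *Phys. Rev. E*, vol. 70, 020901, 2004.

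[16] S. Scarsoglio, F. Laio, P. D'Odorico, and L. Ridolfi, "Spatial pattern formation induced by Gaussian white noise," arXiv:1205.2475.

[17] M. C. Whitlock, "Temporal fluctuations in demographic parameters and the genetic variance among populations," *Evolution*, vol. 46, pp. 608–615, 1992.

[18] R. Forien, "The stepping stone model in a random environment and the effect of local heterogeneities on isolation by distance patterns," arXiv:1807.02354.

[19] T. G. Kurtz, "Averaging for martingale problems and stochastic approximation," in *Applied Stochastic Analysis*, Springer, 1992, pp. 186–209.

[20] C.-N. Chen, S. Jimbo, and Y. Morita, "Spectral comparison and gradient-like property in the FitzHugh–Nagumo type equations," *Nonlinearity*, vol. 28, p. 1003, 2015.

[21] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

[22] T. G. Kurtz, "Limit theorems for sequences of jump Markov processes approximating ordinary differential processes," *J. Appl. Probab.*, vol. 8, pp. 344–356, 1971.

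[23] S. P. Meyn and R. L. Tweedie, "Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes," *Adv. Appl. Probab.*, vol. 25, pp. 518–548, 1993.

[24] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.
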